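\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x^k}
\newcommand{\hx}{\hat x}
\newcommand{\dd}{\mathfrak{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for relaxed Gauss--Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed inexact proximal Gauss--Newton method of Jauhiainen, Kuusela,
Sepp\"anen, and Valkonen solves nonlinear least squares problems with nonsmooth
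regularization. Their main theorem says that its iterates approach a single
component of the critical points at the limiting objective value. We give a
short, elementary proof of this theorem, with the same assumptions and
parameter range. One inequality between function values yields descent,
criticality, and the objective value at the accumulation points. No
subdifferential calculus is needed. The argument also closes two gaps in the
original proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Regularized nonlinear inverse problems, such as electrical impedance tomography,
lead to
\begin{equation}
    \label{eq:problem}
    \min_x~ J(x) := \frac12\norm{A(x)}^2 + F(x),
\end{equation}
where $A$ is smooth, and $F$ is convex but may be nonsmooth and encode
constraints. For such problems, Jauhiainen, Kuusela, Sepp\"anen, and Valkonen
\cite{jksv} introduced the \emph{relaxed inexact proximal Gauss--Newton} method
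(RIPGN). It builds a convex model of $J$ by linearising $A$ and adding a proximal
term, minimises the model approximately, and moves a fraction $w$ of the way
towards the result. Their convergence theorem \cite[Theorem~2.1]{jksv} requires
no injectivity of the differential of $A$. Our aim is a simpler proof of this
theorem.

\subsection*{Convergence proofs for model-based methods}

The proof in \cite{jksv} has three stages. It first derives a sufficient decrease
estimate. It then expands the optimality condition of the subproblem, passes to
the limit by the outer semicontinuity of $\partial F$, and applies Clarke's
calculus. Finally, it compares the values of $J$ near to and away from the
critical set.

Related methods have been analysed in general frameworks. Drusvyatskiy, Ioffe,
and Lewis \cite{dil} obtain stationarity from Ekeland's variational principle.
In their Corollary~3.3, vanishing steps and convergence of the values to the value
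at the limit point are hypotheses. Ochs, Fadili, and Brox \cite{ofb} combine
inexact Bregman proximal steps with an Armijo condition, and compare the iterates
with exact proximal points. Malitsky and Ochs \cite[Theorem~6]{mo} use the
improvement of the model as a measure of stationarity. They obtain both
stationarity and convergence of the values for a line search method on a compact
set.

The shortest related argument that we know is that of Razaviyayn, Hong, and Luo
\cite[Theorem~1]{rhl} for majorization--minimization. They pass to the limit in a
chain of function values, and find that every accumulation point minimises its
own model. Their steps are exact and unrelaxed, and their models are continuous
upper bounds on the objective. None of this need hold for RIPGN. In particular,
the proximal parameter may be arbitrarily small, so the model can lie below $J$.

Our observation is that \emph{relaxation can take the place of majorization} in
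that argument. With $z^k$ the iterate, $\tilde J_k$ the model, and $\tx$ its
approximate minimiser, the update $z^{k+1}=(1-w)z^k+w\tx$ satisfies
\[
    J(z^{k+1}) \le (1-w)J(z^k) + w\tilde J_k(\tx).
\]
If $J(z^k)\to L$, the weight $w$ cancels in the limit, so $L$ is a lower bound for
the model at any accumulation point. This gives criticality and the objective
value at that point simultaneously.

The estimates behind the inequality are those of \cite{jksv}. There, however, the
model value is eliminated in favour of the step length. \emph{Keeping it makes the
subdifferential stage of the proof unnecessary.} We replace the third stage by
Ostrowski's theorem that a bounded sequence with vanishing steps has a connected
set of accumulation points \cite[Theorem~28.1]{ostrowski}; see also
\cite[Lemma~3.4]{kmpt}. We include its short proof, using a separating function
as in \cite{bst}. Thus no convergence result is quoted without proof.

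\subsection*{Organization}

Section~\ref{sec:convergence} recalls the method, states the theorem, and proves
it. The remarks after the proof compare it with the original and record two
extensions that need no further work. Section~\ref{sec:conclusions} concludes.

\section{Convergence of the relaxed method through function values}
\label{sec:convergence}

For $y\in\dom F$, define the linearisation and the proximal model at $y$ by
\[
    \tilde A_y(x) := A(y)+\nabla A(y)^*(x-y)
    \quad\text{and}\quad
    \tilde J(x;y) := \frac12\norm{\tilde A_y(x)}^2+F(x)+\frac\beta2\norm{x-y}^2,
\]
where $\beta>0$. Starting from $z^0\in\dom F$, RIPGN finds an approximate
minimiser $\tx$ of $\tilde J_k:=\tilde J(\,\cdot\,;z^k)$ and sets
\begin{equation}
    \label{eq:update}
    z^{k+1} := z^k + w d^k,
    \quad\text{where}\quad
    d^k := \tx - z^k.
\end{equation}
We write $J_k:=\frac12\norm{\tilde A_{z^k}(\,\cdot\,)}^2+F$ for the model without
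its proximal term. It is convex, and $J_k(z^k)=\tilde J_k(z^k)=J(z^k)$.
The following is \cite[Assumption~2.1]{jksv}.

\begin{assumption}
    \label{ass:main}
    The function $F:\R^N\to\R\cup\{\infty\}$ is proper, convex, lower
    semicontinuous, and bounded below. The operator $A\in C^1(\dom F;\R^M)$
    satisfies $A_{\max}:=\sup_{\dom F}\norm{A}<\infty$. The set
    $\lev_{J(z^0)}J:=\{x \mid J(x)\le J(z^0)\}$ is bounded, and there are
    $\dd,C>0$ such that
    \begin{equation}
        \label{eq:linearisation}
        \norm{A(x)-\tilde A_y(x)}\le C\norm{x-y}^2
        \quad (y\in\lev_{J(z^0)}J,\ x\in\dom F,\ \norm{x-y}\le\dd).
    \end{equation}
\end{assumption}

Here $J=\infty$ outside $\dom F$. The function $J$ is lower semicontinuous.
Indeed, if $x_i\to x$ and $J(x_i)\le c<\infty$, then $F(x)\le c$. Hence
$x\in\dom F$ and $A(x_i)\to A(x)$, which gives $J(x)\le c$.

A point $\hx\in\dom F$ is \emph{Clarke-critical} if $0\in\partial_C J(\hx)$. By
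definition \cite[Section~2.4]{clarke}, this means that $r\ge0$ for every Clarke
tangent $(v,r)$ to the epigraph of $J$ at $(\hx,J(\hx))$. Any such tangent is a
limit of pairs $(v_i,r_i)$ with $J(\hx+t_iv_i)\le J(\hx)+t_ir_i$ and
$t_i\searrow0$. Therefore, as is well known, $\hx$ is Clarke-critical whenever
\begin{equation}
    \label{eq:critical}
    J(x)\ge J(\hx)-o(\norm{x-\hx})
    \quad\text{as } x\to\hx.
\end{equation}

We now state \cite[Theorem~2.1]{jksv}, with the denominators in the bounds on $w$
cleared. Condition (b) follows from either of the two alternatives allowed there.
The term ``disjoint component'' is not defined in \cite{jksv}; we take it in the
strong sense of a connected component.

\begin{theorem}
    \label{thm:main}
    Let Assumption~\ref{ass:main} hold, and let $\beta,\varepsilon>0$ and $w$
    satisfy
    \begin{equation}
        \label{eq:w}
        0<w\le1,\qquad
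        2w^2\bigl(J(z^0)-\inf F\bigr)\le\beta\dd^2,\qquad
        2wCA_{\max}\le\beta-\varepsilon.
    \end{equation}
    Suppose that the points $\tx$ in \eqref{eq:update} are chosen so that
    \begin{enumerate}[label=\textup{(\alph*)},nosep]
        \item there are $e^k\in\partial\tilde J_k(\tx)$ with $e^k\to0$, and
        \item $\tilde J_k(\tx)\le\tilde J_k(z^k)=J(z^k)$ for all $k$.
    \end{enumerate}
    Then:
    \begin{enumerate}[label=\textup{(\roman*)},nosep]
        \item $J(z^k)$ decreases to some $L\in\R$, strictly on each step with
            $\tx\ne z^k$.
        \item All accumulation points of $\{z^k\}$ lie in
            $V_L:=\{\hx\in\dom F \mid 0\in\partial_CJ(\hx),\ J(\hx)=L\}$.
        \item There is a connected component $U$ of $V_L$ such that
            $\dist(z^k,U)\to0$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    \textbf{(i)} Suppose that $J(z^k)\le J(z^0)$, as is the case for $k=0$. By (b),
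    \[
        \inf F+\frac\beta2\norm{d^k}^2\le\tilde J_k(\tx)\le J(z^0).
    \]
    Thus $\tx\in\dom F$, and the first two bounds in \eqref{eq:w} give
    $z^{k+1}\in\dom F$ and $\norm{z^{k+1}-z^k}\le\dd$. We apply
    $\frac12\norm{a}^2\le\frac12\norm{b}^2+\norm{a}\norm{a-b}$ to $a=A(z^{k+1})$
    and $b=\tilde A_{z^k}(z^{k+1})$. Using \eqref{eq:linearisation}, and then the
    convexity of $J_k$ and the third bound in \eqref{eq:w}, we obtain
    \begin{equation}
        \label{eq:key}
        \begin{aligned}
        J(z^{k+1})
        &\le J_k(z^{k+1})+CA_{\max}w^2\norm{d^k}^2\\
        &\le (1-w)J(z^k)+wJ_k(\tx)+\frac{w(\beta-\varepsilon)}{2}\norm{d^k}^2\\
        &= (1-w)J(z^k)+w\tilde J_k(\tx)-\frac{w\varepsilon}{2}\norm{d^k}^2.
        \end{aligned}
    \end{equation}
    By (b), this implies
    $J(z^{k+1})\le J(z^k)-\frac{w\varepsilon}{2}\norm{d^k}^2$, so by induction
    these estimates hold for all $k$. Since $J\ge\inf F$, we get (i) and
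    $d^k\to0$. As $z^k\in\lev_{J(z^0)}J$, both $\{z^k\}$ and $\{\tx\}$ are bounded.

    \textbf{(ii)} Let $z^{k_i}\to\hx$. Lower semicontinuity gives $J(\hx)\le L$,
    so $\hx\in\lev_{J(z^0)}J$. Fix $x\in\dom F$. By (a) and the boundedness of
    $\{\tx\}$,
    \begin{equation}
        \label{eq:test}
        \tilde J_k(\tx)\le\tilde J_k(x)+\iprod{e^k}{\tx-x}=\tilde J(x;z^k)+o(1).
    \end{equation}
    Insert this into \eqref{eq:key} and let $k=k_i\to\infty$. Since $A$ and
    $\nabla A$ are continuous on $\dom F$, so is $\tilde J(x;\,\cdot\,)$, and we
    obtain $L\le(1-w)L+w\tilde J(x;\hx)$. Hence
    \begin{equation}
        \label{eq:sandwich}
        J(\hx)\le L\le\tilde J(x;\hx)
        \quad (x\in\dom F).
    \end{equation}
    Taking $x=\hx$ shows that $J(\hx)=L$. By \eqref{eq:linearisation}, we have
    $\tilde J(x;\hx)=J(x)+O(\norm{x-\hx}^2)$ as $x\to\hx$ in $\dom F$. Thus
    \eqref{eq:sandwich} also gives \eqref{eq:critical}, and $\hx\in V_L$.

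    \textbf{(iii)} Since $\{z^k\}$ is bounded, its set $\Omega$ of accumulation
    points is nonempty and compact, and $\dist(z^k,\Omega)\to0$. By (ii),
    $\Omega\subset V_L$, so it suffices to show that $\Omega$ is connected.
    Otherwise $\Omega=\Omega_1\cup\Omega_2$ for disjoint nonempty closed sets
    $\Omega_1$ and $\Omega_2$. The continuous function
    $\varphi:=\dist(\,\cdot\,,\Omega_1)-\dist(\,\cdot\,,\Omega_2)$ is negative on
    $\Omega_1$ and positive on $\Omega_2$. Hence
    $\varphi(z^k)\le0<\varphi(z^{k+1})$ for infinitely many $k$. Because
    $d^k\to0$, along a subsequence of these indices $z^k$ and $z^{k+1}$ converge
    to the same point $\hx\in\Omega$. Then $\varphi(\hx)=0$, a contradiction.
\end{proof}

\begin{remark}[Comparison with the original proof]
    The chain \eqref{eq:sandwich} replaces the formula for $\partial\tilde J_k$,
    the outer semicontinuity of $\partial F$, and the sum rule for $\partial_C J$.
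    We also need neither the closedness of $V_L$ nor a separate case for finite
    termination.

    Two steps of the proof in \cite{jksv} are moreover incomplete. First, no
    argument is given for $J(\hx)=L$. This equality is automatic if $F$ is
    continuous on its domain, but lower semicontinuity only gives $J(\hx)\le L$.
    Second, the proof of (iii) asserts that the infimum of $J$ outside a small
    neighbourhood of $V_L$ exceeds $L$. The assumptions do not provide such a
    bound. For example, let $F$ be the indicator function of $[0,\pi]$, let
    $A=\cos$, and take $z^k=\tx=0$. Then $L=1/2$ and $V_L=\{0,\pi\}$, but
    $J(\pi/2)=0$. As shown above, neither gap affects the validity of the theorem.
\end{remark}

\begin{remark}[Accuracy measured by function values]
    Condition (a) is only used to obtain
    $\tilde J_k(\tx)\le\tilde J_k(x)+o(1)$ in \eqref{eq:test}. It can therefore be
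    replaced by $\tilde J_k(\tx)-\min\tilde J_k\to0$, the criterion of
    \cite[Assumption~1]{ofb}, which a duality gap can certify. This is a weaker
    requirement, since strong convexity gives
    $\tilde J_k(\tx)-\min\tilde J_k\le\norm{e^k}^2/(2\beta)$.
\end{remark}

\begin{remark}[Nonsmooth data terms]
    In $J$ and its models, replace the data term $\frac12\norm{\,\cdot\,}^2$ by a
    convex $\ell$-Lipschitz function $g:\R^M\to[0,\infty)$, for example a norm;
    compare \cite[Remark~2.2]{jksv}. For $x$ and $y$ as in
    \eqref{eq:linearisation}, we then have
    $|g(A(x))-g(\tilde A_y(x))|\le C\ell\norm{x-y}^2$. This gives the first line of
    \eqref{eq:key} with $\ell$ in place of $A_{\max}$, as well as the estimate after
    \eqref{eq:sandwich}. As we never differentiate the data term, the rest of the
    proof is unchanged. Theorem~\ref{thm:main} thus holds with $\ell$ in place of
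    $A_{\max}$ in \eqref{eq:w}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We proved the convergence theorem of \cite{jksv} at full strength from the single
estimate \eqref{eq:key}. Comparing the model value in it with the value at the
current iterate gives descent and vanishing steps, and hence a connected set of
accumulation points. Comparing it with the value at an arbitrary fixed point shows
that each accumulation point minimises its own model, with minimum value $L$.

\end{document}
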